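# An Entropy Threshold for Inference-Time Scaling with Unbiased Bellman Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Lu showed that Sequential Monte Carlo (SMC) samples from a reward-tilted language model in polynomial time when the reward model has Bellman error $O(1/T)$ over $T$ reasoning steps. We show that errors which behave like noise can be far larger, and we determine how large.

Suppose that every Bellman backup is correct within a factor $1+\varepsilon$, and that the errors at each step are unbiased and uncorrelated given those at later steps. Suppose also that the true value grows by at most a factor $L$ per step, with $4\le L\le T$, and that the target has entropy rate at least $H$. For fixed $\varepsilon$ and $H$, polynomially many queries suffice over this class if and only if
$$\frac{\varepsilon}{2+\varepsilon}\log(1+\varepsilon)\le H .$$
With one bit of entropy per step, every backup may be wrong by a factor of three. Beyond the threshold we find the exact exponential rate of the query complexity when $L\to\infty$, and ordinary SMC attains it. With no entropy assumption, the tolerable error is of order $\sqrt{\log T/T}$. Strictly below the threshold, the cost remains polynomial under a bias and a covariance of order $\log T/T$.

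## 1 Introduction

Inference-time scaling improves the answers of a language model by generating many partial solutions and letting a reward model decide which ones to continue. SMC is the standard way to organize this computation [7, 16]. The reward model is always approximate, so the cost of the method depends on which errors it can absorb.

Zhu and Lu [17] measure these errors locally, by the failure of the Bellman equation at each prefix. They prove that SMC is efficient when the Bellman error is $O(1/T)$, and they give a lower bound that is exponential in $T$ for constant error. Accuracy $1/T$ at every prefix is a severe demand on a learned model. In their hard instance, however, the errors point in the same direction over a whole subtree. This leaves a basic question open:

> *How large can the Bellman errors be if they are noise?*

The answer depends on how many good solutions there are. The ratio of the estimated value of a prefix to its true value is an average, over the good continuations of that prefix, of the product of the errors along each one. A product of $t$ unbiased errors has mean one, but this mean is carried by a fraction of about $e^{-It}$ of the outcomes, for a rate $I$ set by the noise. A target of entropy rate $H$ supplies about $e^{Ht}$ continuations.

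If $H\ge I$, there are enough continuations for the errors to average out. If $H<I$, the reward model undervalues the good solutions by an exponential factor, and we show that they can then be hidden from every algorithm.

### 1.1 Contribution

Throughout, the true value grows by at most a factor $L$ per step. Table 1 summarizes the results.

- **A sharp threshold at constant Bellman error.** For bounded, unbiased and uncorrelated errors, SMC needs polynomially many particles whenever $I(\varepsilon)=\frac{\varepsilon}{2+\varepsilon}\log(1+\varepsilon)\le H$ (Theorem 5.1). This includes the critical point. The errors need not be independent or identically distributed.
- **A matching lower bound for all algorithms.** Beyond the threshold the query complexity is exponential, even for i.i.d. errors (Theorem 4.1). When $L\to\infty$ with $L\le T$, its exact rate is an explicit function $\Gamma(\varepsilon,H)$, attained by SMC (Corollary 5.3).
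- **Linearly many particles below the threshold.** For i.i.d. errors with finite moments and a uniform entropy bound, $O(LT)$ particles suffice (Theorem 5.2). On the same tasks, selecting among single-particle guided rollouts takes exponentially many rollouts (Proposition 4.2).
- **Bias and covariance.** Strictly below the threshold, a bias of order $\log T/T$ costs a polynomial factor. The same holds for a covariance of that order, which is the largest that can be tolerated (Section 6).

**Table 1.** Minimax query complexity at constant accuracy. Rows 2–5 assume $4\le L\le T$. Row 1 assumes a ratio bound on the reward model.

| Bellman errors | Entropy rate | Complexity |
|---|---|---|
| Arbitrary [17] | any | polynomial if $\varepsilon=O(1/T)$ |
| Unbiased, $\varepsilon\le1$ | any | polynomial iff $\varepsilon=O(\sqrt{\log T/T})$ |
| Unbiased, uncorrelated | $H$ | polynomial iff $I(\varepsilon)\le H$ |
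| I.i.d., mean one, finite moments | $H>0$ | $O(LT^2)$ if $\mathbb E\,\xi\log\xi<H$; exponential if $\mathbb E\,\xi\log\xi>H$ |
| Unbiased, covariance at most $\rho$ | $H>I(\varepsilon)$ | polynomial iff $\rho=O(\log T/T)$ |

**Closest earlier work.** Rohatgi et al. [15] and Golowich et al. [7] analyze backtracking and SMC when the reward model is *globally* close to the true value, uniformly or on average. A quadratic lower bound for sampling with global approximations appears in [8]. We determine when local errors of constant size produce such closeness, and what every algorithm must pay when they do not.

The error of our reward model is a multiplicative cascade. For i.i.d. weights, the comparison of $\mathbb E\,\xi\log\xi$ with an entropy is the classical non-degeneracy criterion of Kahane and Peyrière [12]; see [3] for cascades on general measures. The rate $\Gamma$ is the free-energy gap of a directed polymer on a tree [5, 6]. What is new is that these quantities govern the query complexity of guided sampling, and that the sharp bound holds for errors that are only unbiased and uncorrelated.

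Ho and Maillard [9] and Lee and Wu [13] study sampling from the randomly reweighted measure on a regular tree. Our problem runs in the opposite direction. The reward model provides the reweighted measure, and the goal is to sample from the unknown measure underneath it.

## 2 Preliminaries

### 2.1 Reward-tilted sampling

We fix the prompt and follow the formulation of [16, 17]. A trajectory $x$ consists of $T\ge2$ steps from finite alphabets, whose sizes do not enter our bounds. We write $x_t$ for its prefix of length $t$, $|y|$ for the length of a prefix $y$, and $\varnothing$ for the empty prefix.

Given a base model $\pi_{\rm ref}$ and a terminal reward $\phi\ge0$ with positive mean, the true value and the target are
$$V^*(y)=\mathbb E_{\pi_{\rm ref}}[\phi\mid y],\qquad \tilde\pi(x)=\pi_{\rm ref}(x)\phi(x)/V^*(\varnothing).$$
We call $(\pi_{\rm ref},\phi)$ a *task*. If $z$ extends $y$, then $\tilde\pi(z\mid y)=\pi_{\rm ref}(z\mid y)V^*(z)/V^*(y)$.

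### 2.2 Sequential Monte Carlo

We use SMC with the naive proposal, as in [17]. Given a reward model $\hat V$, a prefix $z$ with parent $y$ has weight $G(z)=\hat V(z)/\hat V(y)$.

All $N$ particles start at $\varnothing$. At each step, every particle independently picks an ancestor with probability proportional to its weight and extends it by a draw from $\pi_{\rm ref}$. After step $T$, one particle is returned with probability proportional to its weight. If all weights ever vanish, the output is arbitrary.

A run takes $NT$ draws and $NT$ evaluations of $\hat V$. We write $\hat\pi$ for the output law of a sampler given the reward model.

## 3 Problem Setting

The task is fixed and arbitrary, and the reward model is random. It agrees with $\phi$ on full trajectories, and for $|y|<T$,
$$\hat V(y)=\xi_y\sum_{z\text{ child of }y}\pi_{\rm ref}(z\mid y)\,\hat V(z). \tag{1}$$
The factor $\xi_y>0$ is the *Bellman error* at $y$. For prefixes of positive target probability, unrolling (1) gives
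$$h(y):=\frac{\hat V(y)}{V^*(y)}=\sum_x\tilde\pi(x\mid y)\,\Xi_y(x),\qquad \Xi_y(x):=\prod_{t=|y|}^{T-1}\xi_{x_t}. \tag{2}$$
Unadorned $\mathbb P$ and $\mathbb E$ refer to the errors. Let $\mathcal F_t$ be the $\sigma$-field generated by the errors at depths at least $t$.

We make two assumptions on the task.

**Assumption 3.1 (Value ratio bound).** $V^*(z)\le L\,V^*(y)$ whenever $z$ is a child of $y$.

**Assumption 3.2 (Entropy rate).** For some $H\ge0$, $A\ge1$ and $\delta_0\ge0$, there is a set $\mathcal G$ of trajectories with $\tilde\pi(\mathcal G)\ge1-\delta_0$ such that
$$\tilde\pi(x_t\mid x_s)\le A\,e^{-H(t-s)}\qquad\text{for all }x\in\mathcal G\text{ and }0\le s\le t\le T.$$
We call the bound *uniform* if $\delta_0=0$.

Assumption 3.1 is the action-level coverage condition of [7, 15]. It replaces the ratio bound that [17] places on $\hat V$. Assumption 3.2 always holds with $H=0$, and the next proposition gives two ways to obtain $H>0$.

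**Proposition 3.3.**

(a) *Under Assumption 3.1, if no single step has base probability above $e^{-H}/L$, then Assumption 3.2 holds uniformly with $A=1$.*

(b) *Suppose that at every prefix the next step of $\tilde\pi$ has Shannon entropy at least $H'>H$, and that its surprisal has second moment at most $v$. Then Assumption 3.2 holds for every $\delta_0\in(0,1)$ with $A=(T/\delta_0)^{v/(2(H'-H))}$.*

We consider two models for the errors. Put $a=1+\varepsilon$, $\lambda=\log a$ and $p=1/(1+a)$.

**Assumption 3.4 (Unbiased, uncorrelated Bellman errors).** For all distinct prefixes $y,y'$ of the same length $t<T$:

1. $1/a\le\xi_y\le a$;
2. $\mathbb E[\xi_y\mid\mathcal F_{t+1}]=1$;
3. $\mathbb E[\xi_y\xi_{y'}\mid\mathcal F_{t+1}]=1$.

**Assumption 3.5 (I.i.d. Bellman errors).** The errors are i.i.d. with a law $\nu$ of mean one, and $\psi(r):=\log\mathbb E\,\xi^r$ is finite for all real $r$.

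**Remark 3.6.** Condition 1 is the Bellman error bound of [17]. Conditions 2 and 3 hold, for example, if $\hat V$ is built backwards from the last step and each backup is replaced by an independent unbiased estimate. The law of an error may depend on the prefix and on the errors at later steps.

**The rates.** Let $d(\cdot\|\cdot)$ be the binary relative entropy. Define
$$I(\varepsilon)=d(1-p\,\|\,p)=\frac{\varepsilon}{2+\varepsilon}\log(1+\varepsilon),\qquad \Gamma(\varepsilon,H)=\min\{d(q\,\|\,1-p):\ d(q\,\|\,p)\le H\}.$$
Thus $\Gamma$ is Hoeffding's exponent [10] for testing between two coins, and it vanishes exactly when $H\ge I(\varepsilon)$. For small $\varepsilon$ it is approximately $\frac12(\varepsilon-\sqrt{2H})_+^2$.

For a law $\nu$, define $I_\nu=\mathbb E\,\xi\log\xi$, $J_\nu=-\mathbb E\log\xi$, and
$$\Gamma_{\nu,\alpha}=-\frac{\psi(\alpha)+(1-\alpha)H}{\alpha},\qquad \Gamma_\nu=\sup_{0<\alpha\le1}\Gamma_{\nu,\alpha}.$$
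Then $\Gamma_\nu>0$ exactly when $H<I_\nu$.

Let $\nu_\varepsilon$ be the law that puts mass $p$ on $a$ and mass $1-p$ on $1/a$. I.i.d. errors with this law satisfy Assumption 3.4, and they have $I_{\nu_\varepsilon}=I(\varepsilon)$ and $\Gamma_{\nu_\varepsilon}=\Gamma(\varepsilon,H)$. These facts about the rates are checked in Lemma A.5.

## 4 Lower Bounds with a Noisy Reward Model

### 4.1 A lower bound for every algorithm

**Oracle model.** An algorithm may adaptively draw a next step from $\pi_{\rm ref}$, or evaluate $\hat V$ exactly, at any prefix. Each operation is one query. The algorithm may query and output prefixes that it has never generated, so we do not impose the no-guess constraint of [17].

Let $Q^*$ be the least query budget with which some algorithm achieves $\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\le1/3$ in all of the following cases: the task satisfies Assumption 3.1, it satisfies Assumption 3.2 uniformly with $A=4$, and the errors satisfy Assumption 3.4. Define $Q^*_\nu$ in the same way for i.i.d. errors with law $\nu$. In particular, $Q^*\ge Q^*_{\nu_\varepsilon}$.

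**Theorem 4.1 (Lower bound).** *Suppose Assumption 3.5 holds. Let $L\ge4$, $B=\lfloor L/2\rfloor$, $H\ge0$ and $\alpha\in(0,1]$. Then*
$$\log(1+Q^*_\nu)\ \ge\ \frac{\log B}{\log B+H+J_\nu}\Big(\Gamma_{\nu,\alpha}T-\frac C\alpha\Big)-\log(3B),$$
*where $C$ depends only on upper bounds for $\mathbb E\,\xi^2$ and $\mathbb E\,\xi^{-2}$. This holds even if the algorithm knows $\pi_{\rm ref}$ and $\nu$.*

*Sketch of proof.* Most of the target mass lies behind a hidden word, on solutions of entropy rate $H$. The rest lies on decoys of much higher entropy. The noise leaves the value of the decoys essentially intact, while it shrinks the value of the solutions by about $e^{-\Gamma_\nu T}$. Small random variations in the decoy rewards then conceal the solutions, so the algorithm has to guess the word. Appendix B gives the details.

### 4.2 Single-particle guidance

Single-particle guidance draws each step with probability proportional to $\pi_{\rm ref}(z\mid y)\hat V(z)$. By (1), its trajectory law is
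$$\pi_{\rm g}(x)=\tilde\pi(x)\,\Xi_\varnothing(x)/h(\varnothing). \tag{3}$$
It therefore follows the favourable errors, however much entropy the target has.

**Proposition 4.2.** *Fix $\nu,H,A$ with $0<I_\nu<H$, and fix $\beta\in(0,J_\nu)$. Suppose Assumption 3.2 holds uniformly and Assumption 3.5 holds. If a sampler returns one of at most $e^{(J_\nu-\beta)T}$ draws from $\pi_{\rm g}$, then $\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\to1$ as $T\to\infty$.*

This covers Metropolis–Hastings correction with exact guided proposals, which mixes rapidly in the regime of [17].

## 5 Complexity of SMC with a Noisy Reward Model

### 5.1 Particle complexity

**Theorem 5.1 (Unbiased, uncorrelated errors).** *Suppose Assumptions 3.1, 3.2 and 3.4 hold. Let $\delta\in(0,1)$, $\Gamma=\Gamma(\varepsilon,H)$ and $u=\log\big((2+\varepsilon)ALT/\delta\big)$. There is an absolute constant $C$ such that SMC satisfies $\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\le\delta+2\delta_0$ whenever*
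$$\log N\ \ge\ \Gamma T+C(1+\lambda)\big(u+\sqrt{\Gamma Tu}\big).$$
*If $H=0$, condition 3 of Assumption 3.4 is not needed.*

The main step is a lower bound on $h(y)$. We round each error at random to $a$ or $1/a$, preserving its mean. Uncorrelated two-valued variables are independent, so after rounding we know the joint law of the errors along any two trajectories. This is enough for a truncated second-moment argument in the style of Bramson [4], which reaches the exact threshold. The proof is in Appendix C.

For i.i.d. errors the threshold depends on the actual law, and the polynomial becomes linear.

**Theorem 5.2 (I.i.d. errors).** *Suppose Assumptions 3.1 and 3.5 hold, and Assumption 3.2 holds uniformly with $H>0$.*

(a) *If $I_\nu<H$, there is $C=C(\nu,H,A)$ such that for every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\le \frac{CLT}{\eta^2N}.$$

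(b) *If $I_\nu\ge H$, then for every $\beta>0$ there is $C=C(\nu,H,A,\beta)$ such that, for $\delta\in(0,1)$, $N\ge L(T/\delta)^Ce^{(\Gamma_\nu+\beta)T}$ gives $\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\le\delta$.*

Part (a) has the same dependence on $T$ and $N$ that [17] obtains for Bellman error $O(1/T)$. For log-normal errors with log-variance $\sigma^2$, it applies whenever $\sigma^2<2H$.

### 5.2 The phase transition

**Corollary 5.3.** *Let $T\to\infty$ with $4\le L\le T$.*

(a) *Fix $\varepsilon>0$ and $H\ge0$. Then $Q^*$ is polynomially bounded if $I(\varepsilon)\le H$, and $Q^*=e^{\Theta(T)}$ otherwise. If also $L\to\infty$, then*
$$\frac1T\log(1+Q^*)\to\Gamma(\varepsilon,H).$$

(b) *Fix $\nu$ as in Assumption 3.5 and $H>0$. Then $Q^*_\nu=O(LT^2)$ if $I_\nu<H$, and $Q^*_\nu=e^{\Theta(T)}$ if $I_\nu>H$. If also $L\to\infty$, then $\frac1T\log(1+Q^*_\nu)\to\Gamma_\nu$.*

(c) *Let $H=0$, and let $\varepsilon\le1$ depend on $T$. Then $Q^*$ is polynomially bounded if and only if $\varepsilon=O(\sqrt{\log T/T})$.*

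*SMC attains all the upper bounds.*

**Remark 5.4 (Lower and upper bounds).** The location of the threshold is exact for every $L\ge4$. For fixed $L$, we determine the exponential rate only within a factor $1+(H+J_\nu)/\log\lfloor L/2\rfloor$.

## 6 Beyond Unbiased and Uncorrelated Errors

### 6.1 Bias, covariance and shared errors

**Theorem 6.1 (Covariance).** *Fix $\varepsilon>0$, $H>I(\varepsilon)$ and $A\ge1$. Suppose Assumption 3.1 holds and Assumption 3.2 holds uniformly. Suppose Assumption 3.4 holds with condition 3 relaxed to $\mathbb E[\xi_y\xi_{y'}\mid\mathcal F_{t+1}]\le1+\rho$, where $\rho\ge0$.*

(a) *There is $C=C(\varepsilon,H,A)$ such that, for $\delta\in(0,1)$, SMC with $N\ge L(T/\delta)^Ce^{C\rho T}$ satisfies $\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\le\delta$.*

(b) *Let $L\ge4$ and $0<\rho\le\min(\varepsilon,1)^2$. If an algorithm with query budget $Q$ has expected error at most $1/3$ over this class, then $1+Q\ge c\,e^{c\rho T}$ for an absolute constant $c>0$.*

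**Proposition 6.2 (Bias).** *Replace $\xi_y$ in (1) by $\xi_y\zeta_y$, where the factors $\zeta_y\in[(1+\varepsilon_0)^{-1},1+\varepsilon_0]$ are arbitrary and may depend on all the noise. Then Theorems 5.1, 5.2 and 6.1(a) remain valid once the number of particles is multiplied by $(1+\varepsilon_0)^{2T}$.*

A reward model may also make the same mistake on all paraphrases of a solution. Only the entropy that it can distinguish should then count. Fix a reflexive, symmetric *similarity* relation on prefixes of equal length, and let $\tau(x,x')$ be the last depth at which the prefixes of $x$ and $x'$ are similar.

**Proposition 6.3 (Shared errors).** *Theorem 5.1 remains valid if condition 3 is required only for dissimilar prefixes and the inequality in Assumption 3.2 is replaced by*
$$\tilde\pi\big(\{x':\tau(x,x')\ge t\}\mid x_s\big)\le A\,e^{-H(t-s)}. \tag{4}$$

### 6.2 Takeaway

A requirement of order $1/T$, up to a logarithm, is needed only for the bias and the covariance of the Bellman errors. Their size is limited by the diversity of the good solutions. Reducing the noise lowers the exponential rate until $I(\varepsilon)=H$, and after that it can save at most polynomial factors. These conclusions rest on our model of the errors. We do not prove that any particular neural training procedure satisfies it.

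## References

[1] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B*, 2010.

[2] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.

[3] J. Barral, X. Jin. On the action of multiplicative cascades on measures. *Int. Math. Res. Not.*, 2022.

[4] M. Bramson. Maximal displacement of branching Brownian motion. *Comm. Pure Appl. Math.*, 1978.

[5] E. Buffet, A. Patrick, J. V. Pulé. Directed polymers on trees: a martingale approach. *J. Phys. A*, 1993.

[6] B. Derrida, H. Spohn. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.*, 1988.

[7] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

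[8] N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

[9] F.-H. Ho, P. Maillard. Efficient approximation of branching random walk Gibbs measures. *Electron. J. Probab.*, 2022.

[10] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 1965.

[11] J. H. Huggins, D. M. Roy. Sequential Monte Carlo as approximate sampling: bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 2019.

[12] J.-P. Kahane, J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 1976.

[13] H. Lee, Q. Wu. Sampling from the continuous random energy model in total variation distance. arXiv preprint, 2024.

[14] G. M. Molchan. Scaling exponents and multifractal dimensions for independent random cascades. *Comm. Math. Phys.*, 1996.

[15] D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv preprint, 2025.

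[16] S. Zhao, R. Brekelmans, A. Makhzani, R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. *ICML*, 2024.

[17] Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A. Auxiliary lemmas

Whenever $h$ appears, we consider only prefixes of positive target probability. For $0\le j\le T-|y|$, put
$$Z_j(y)=\sum_{|z|=|y|+j}\tilde\pi(z\mid y)\,h(z),\qquad m(y)=\max_jZ_j(y).$$
Then $Z_0(y)=h(y)$ and $Z_{T-|y|}(y)=1$, so $m(y)\ge1$.

Call the errors *unbiased* if they satisfy condition 2 of Assumption 3.4. In that case $Z_j(y)$ is a nonnegative martingale as $j$ decreases, with respect to $\mathcal F_{|y|+j}$. The maximal inequality gives
$$\mathbb P\big(m(y)>1/\eta\big)\le\eta. \tag{5}$$

The first lemma uses the conditional SMC method of [1, 2, 11], keeping the dependence on the trajectory.

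**Lemma A.1 (Pathwise SMC bound).** *Under Assumption 3.1, for every reward model of the form (1),*
$$\|\hat\pi-\tilde\pi\|_{\rm TV}\le\sum_x\tilde\pi(x)\min\Big\{1,\ \frac{2L\,m(\varnothing)}N\sum_{t=1}^T\frac{m(x_t)}{h(x_{t-1})}\Big\}.$$

*Proof.* Write $S_t^i$ for the particles, and put $\hat Z_t=\prod_{s=1}^t\frac1N\sum_iG(S_s^i)$. Fix $x$ with $\tilde\pi(x)>0$. Let $\mathbb E^x$ refer to the pinned system in which $S_t^1=x_t$ for all $t$, while the other particles evolve as usual and choose among all $N$ ancestors.

The indices along the ancestral line of the output can be specified in $N^T$ ways. Consider a particle history in which a specified line spells $x$ and is returned. Its probability equals its probability in the pinned system, after relabelling, times
$$\prod_{t=1}^T\frac{\pi_{\rm ref}(x_t\mid x_{t-1})G(x_t)}{\sum_iG(S_t^i)}=\frac{\tilde\pi(x)}{h(\varnothing)N^T\hat Z_T}.$$
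Put $c_t=h(\varnothing)\,\mathbb E^x\hat Z_t$. Summing over histories and applying Jensen's inequality gives $\hat\pi(x)\ge\tilde\pi(x)/c_T$.

To bound $c_T$, define $\gamma_0(f)=f(\varnothing)$ and
$$\gamma_t(f)=\mathbb E^x\Big[\hat Z_{t-1}\frac1N\sum_iG(S_t^i)f(S_t^i)\Big],\qquad \mathsf Qf(y)=\sum_{z\text{ child of }y}\pi_{\rm ref}(z\mid y)G(z)f(z).$$
Separating the pinned particle from the others shows that, for $f\ge0$,
$$\gamma_t(f)\le\tfrac1N\gamma_{t-1}(1)\,G(x_t)f(x_t)+\gamma_{t-1}(\mathsf Qf).$$
We have $\mathsf Q^j1=Z_j/h$, and therefore
$$G(x_s)\,\mathsf Q^j1(x_s)\le r_s:=L\,m(x_s)/h(x_{s-1}).$$
Since $c_t=h(\varnothing)\gamma_t(1)$, iterating the recursion gives
$$c_t\le Z_t(\varnothing)+\frac1N\sum_{s=1}^tc_{s-1}r_s.$$

Let $r=\frac1N\sum_{s=1}^Tr_s$. If $r\le1/2$, then $\max_tc_t\le2m(\varnothing)$, and so $c_T\le1+2m(\varnothing)r$. If $r>1/2$, then $2m(\varnothing)r>1$. In both cases $1-\hat\pi(x)/\tilde\pi(x)\le\min\{1,2m(\varnothing)r\}$. Summing against $\tilde\pi$ proves the lemma. ∎

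**Lemma A.2 (From lower tails to accuracy).** *Suppose Assumption 3.1 holds and the errors are unbiased. Let $\eta\in(0,1)$, and let $\mathcal D$ be a fixed set of prefixes with $\mathbb P(h(y)<\theta)\le\eta$ for all $y\in\mathcal D$. Then*
$$\mathbb E\|\hat\pi-\tilde\pi\|_{\rm TV}\le\tilde\pi\{x:\ x_t\notin\mathcal D\text{ for some }t<T\}+2T\eta+\frac{2LT}{N\eta^2\theta}.$$

*Proof.* Fix $x$ whose proper prefixes all lie in $\mathcal D$. By (5), with probability at least $1-2T\eta$ we have $m(x_t)\le1/\eta$ and $h(x_t)\ge\theta$ for all $t<T$. Also $m(x_T)=1$. Now apply Lemma A.1. ∎

**Lemma A.3 (A positive moment).** *Suppose Assumption 3.2 holds uniformly and the errors are unbiased. Let $\rho\ge0$ and $\kappa\in(1,2]$. Suppose that for distinct prefixes $y,y'$ of length $t$,*
$$\mathbb E[\xi_y\xi_{y'}\mid\mathcal F_{t+1}]\le1+\rho,\qquad\mathbb E[\xi_y^\kappa\mid\mathcal F_{t+1}]\le M<e^{(\kappa-1)H}.$$
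*Then $\mathbb E\,h(y)^\kappa\le AMe^{\rho T}\big/\big(1-Me^{-(\kappa-1)H}\big)$ for every $y$.*

*Proof.* Write $h(y)^\kappa=\sum_x\tilde\pi(x\mid y)\,\Xi_y(x)\,h(y)^{\kappa-1}$, and fix $x$. For each $j$, split $\Xi_y=\Xi^{\le j}\,\Xi^{>j}$ into the errors at depths at most $|y|+j$ and the deeper errors.

Let $W_j$ be the sum of $\tilde\pi(x'\mid y)\,\Xi^{>j}(x')$ over those $x'$ whose longest common prefix with $x$ has length $|y|+j$. Then $h(y)=\sum_j\Xi^{\le j}(x)W_j$. Integrating out one depth at a time, starting with the shallowest, gives
$$\mathbb E\big[\Xi^{>j}(x)W_j\big]\le Ae^{-Hj}e^{\rho T}.$$

We now use subadditivity of $t\mapsto t^{\kappa-1}$, integrate out the shallow errors, and apply Jensen's inequality under the probability measure $\Xi^{>j}(x)\,d\mathbb P$:
$$\mathbb E\big[\Xi_y(x)h(y)^{\kappa-1}\big]\le\sum_jM^{j+1}\,\mathbb E\big[\Xi^{>j}(x)W_j^{\kappa-1}\big]\le\sum_jM^{j+1}\big(Ae^{-Hj}e^{\rho T}\big)^{\kappa-1}.$$
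Summing the geometric series proves the claim. ∎

Negative moments are classical for homogeneous cascades [14]. We need a bound that is uniform over tasks.

**Lemma A.4 (Negative moments).** *Suppose Assumption 3.2 holds uniformly, Assumption 3.5 holds, and $I_\nu<H$. Then there is $\kappa>1$ such that $\mathbb E\,h(y)^\kappa$ and, for each $r>0$, $\mathbb E\,h(y)^{-r}$ are bounded independently of $y$, $T$ and the task.*

*Proof.* Since $\psi(1)=0$ and $\psi'(1)=I_\nu<H$, some $\kappa\in(1,2]$ satisfies $\psi(\kappa)<(\kappa-1)H$. Lemma A.3 gives $\mathbb E\,h(z)^\kappa\le C_0$ for all $z$. Since $\mathbb E\,h(z)=1$, Hölder's inequality gives
$$\mathbb P\big(h(z)\ge\tfrac12\big)\ge c:=(2^\kappa C_0)^{-1/(\kappa-1)}.$$

Call $j$ *good* if the prefixes $z$ of length $|y|+j$ with $h(z)\ge1/2$ have mass at least $c/2$ under $\tilde\pi(\cdot\mid y)$. At a fixed depth the variables $h(z)$ are independent, and each $z$ has mass at most $Ae^{-Hj}$. By Hoeffding's inequality, $j$ fails to be good with probability at most $\exp(-c^2e^{Hj}/(2A))$. The index $j=T-|y|$ is always good.

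If $j$ is good, then $h(y)$ is at least $c/4$ times a convex combination of products of $j$ errors. The coefficients depend only on errors at depths at least $|y|+j$, so they are independent of these products. Jensen's inequality gives
$$\mathbb E\big[h(y)^{-2r};\ j\text{ good}\big]\le(4/c)^{2r}e^{j\psi(-2r)}.$$
Splitting according to the first good index and applying Cauchy–Schwarz, we obtain
$$\mathbb E\,h(y)^{-r}\le(4/c)^r\Big(1+\sum_{j\ge1}\exp\Big(\frac{j\psi(-2r)}2-\frac{c^2e^{H(j-1)}}{4A}\Big)\Big). \tag{6}$$
The series converges because $H>0$. ∎

**Lemma A.5 (The rates).** *Put $g(\alpha)=\alpha\psi'(\alpha)-\psi(\alpha)$. We have $\Gamma_\nu>0$ if and only if $H<I_\nu$. If $0<H\le I_\nu$, then a unique $\alpha_*\in(0,1]$ satisfies $g(\alpha_*)=H$, and $\Gamma_\nu=H-\psi'(\alpha_*)$. Moreover, $I_{\nu_\varepsilon}=I(\varepsilon)$ and $\Gamma_{\nu_\varepsilon}=\Gamma(\varepsilon,H)$.*

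*Proof.* The case $\xi\equiv1$ is immediate. Otherwise $g$ increases strictly from $g(0)=0$ to $g(1)=I_\nu$. The function $\Gamma_{\nu,\alpha}=H-(H+\psi(\alpha))/\alpha$ vanishes at $\alpha=1$ and has derivative $(H-g(\alpha))/\alpha^2$. This proves the first two claims.

For $\nu_\varepsilon$, put $q=pa^\alpha e^{-\psi(\alpha)}$, which runs from $p$ to $1-p$ as $\alpha$ runs from $0$ to $1$. Then $g(\alpha)=d(q\|p)$ and $\psi'(\alpha)=(2q-1)\lambda$. Since $(1-p)/p=a$,
$$d(q\,\|\,1-p)=d(q\,\|\,p)+(1-2q)\lambda. \tag{7}$$
The last claims follow. For $H=0$, let $\alpha\to0$. ∎

## Appendix B. Proofs in Section 4

*Proof of Theorem 4.1.* Write $J=J_\nu$ and $D=\lceil2\,\mathbb E\,\xi^2\rceil$. On a uniform tree with at least $D$ children per node, (6) with $\kappa=2$ and $A=1$ gives $\mathbb E\,h^{-1}\le C_1$. Here $C_1\ge1$ depends only on upper bounds for $\mathbb E\,\xi^{2}$ and $\mathbb E\,\xi^{-2}$. Put
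$$C=\log(7200\,C_1)+J,\qquad k=\Big\lfloor\frac{\Gamma_{\nu,\alpha}T-C/\alpha}{\log B+H+J}\Big\rfloor,\qquad K=18B^k.$$
Jensen's inequality gives $J\le\frac12\log\mathbb E\,\xi^{-2}$ and $-\psi(\alpha)/\alpha\le J$. Hence $\Gamma_{\nu,\alpha}\le J$ and $k<T$. We may assume $k\ge1$, since otherwise the claimed bound is negative.

**Hard family.** Let $n_t=2^{\lfloor Ht/\log2\rfloor}$, so that $e^{Ht}/2<n_t\le e^{Ht}$. Under the base model, all the symbols below are uniform and independent.

- Every step $t$ contains a *filler* symbol from $[n_t/n_{t-1}]$.
- Each of the first $k$ steps also contains a *letter* from $[B]$. Prefixes of length $k$ are called *gates*.
- Step $k+1$ also contains a bit. If the bit is $0$, every later step contains an extra symbol from $[D]$.

Draw a uniform word $\sigma\in[B]^k$, and call a gate *marked* if its letters spell $\sigma$. For each gate $z$, draw an independent $U_z$ uniformly from $[1,2]$. A trajectory through $z$ has reward
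$$\phi=\begin{cases}2U_z&\text{if its bit is }0,\\2K&\text{if its bit is }1\text{ and }z\text{ is marked},\\0&\text{otherwise.}\end{cases}$$
The pair $(\sigma,U)$ is independent of the errors.

Suppose first that all $U_z=1$. Then $V^*$ depends only on the letters and the bit, so it grows by at most a factor $B$ per step. The fillers stay uniform under the target, so $\tilde\pi(x_t\mid x_s)\le n_s/n_t\le2e^{-H(t-s)}$. General values of $U_z$ change these bounds by at most a factor two.

Every task in the family therefore satisfies Assumption 3.1, and satisfies Assumption 3.2 uniformly with $A=4$. Its target passes through a marked gate with probability at least $18/20$.

**Step 1 (The solutions are undervalued).** Let $h_z^b$ be the average of $\prod_{t=k+1}^{T-1}\xi_{x_t}$ over the trajectories through $z$ with bit $b$. By (1),
$$\hat V(z)=\xi_z\big(U_zh_z^0+K\,\mathbf 1\{z\text{ marked}\}\,h_z^1\big). \tag{8}$$
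Convexity gives $\mathbb E[1/h_z^0]\le C_1$.

Let $Y=\sum_{z\text{ marked}}h_z^1$. This is $n_k/n_T$ times a sum of $n_T$ products, each of $T-k-1$ errors. By subadditivity,
$$\mathbb E\,Y^\alpha\le n_k^\alpha\,n_T^{1-\alpha}\,e^{(T-k-1)\psi(\alpha)}.$$
By Markov's inequality and the choice of $k$, with probability at least $19/20$,
$$Y\le20^{1/\alpha}\exp\big(-\Gamma_{\nu,\alpha}T+Hk+J(k+1)\big)\le\frac1{20\,C_1K}.$$

**Step 2 (Comparison with a null task).** The *null* task is obtained by replacing $K$ with $0$. Fix $\sigma$ and condition on all the errors. By (8), the solutions shift each marked $U_z$ by $Kh_z^1/h_z^0$. A shift of size $s$ changes the uniform law on $[1,2]$ by at most $s$ in total variation.

The variables $h_z^0$ are independent of the variables $h_z^1$. Hence the laws of $(\hat V(z))_{z\text{ marked}}$ under the two tasks differ in total variation by at most
$$\mathbb E\min\Big\{1,\ K\sum_{z\text{ marked}}h_z^1/h_z^0\Big\}\le\frac1{20}+\frac1{20}.$$

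Call a prefix *hidden* if it equals or extends a marked gate. At all other prefixes, $\hat V$ is the same function under both tasks of the marked gate values and of variables independent of them. We can therefore couple the two reward models so that, with probability at least $9/10$, they agree at every prefix that is not hidden.

**Step 3 (Conclusion).** Consider an algorithm with query budget $Q$. Say that it *hits* if it queries or outputs a hidden prefix. Under the null task its transcript is independent of $\sigma$, so it hits with probability at most $(Q+1)B^{-k}$.

When the coupling succeeds, the two runs agree until the first hit. On the actual task, the algorithm therefore hits with probability at most $(Q+1)B^{-k}+1/10$. Averaged over $(\sigma,U)$, its expected error is at least
$$\frac9{10}-\frac1{10}-(Q+1)B^{-k}.$$
If this is at most $1/3$, then $Q+1\ge B^k/3$, which gives the theorem. ∎

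*Proof of Proposition 4.2.* Let $\mathcal E=\{x:\Xi_\varnothing(x)\le e^{-(J_\nu-\beta/2)T}\}$. The law of large numbers gives $\mathbb E\,\tilde\pi(\mathcal E)\to1$. By (3) and Lemma A.4, $\mathbb E\,\pi_{\rm g}(\mathcal E)\le Ce^{-(J_\nu-\beta/2)T}$. A union bound over the draws gives $\mathbb E\,\hat\pi(\mathcal E)\le Ce^{-\beta T/2}\to0$. ∎

## Appendix C. Proofs in Sections 3 and 5

*Proof of Proposition 3.3.* Part (a) follows from $\tilde\pi(z\mid y)\le L\,\pi_{\rm ref}(z\mid y)$ for each child $z$ of $y$.

For (b), put $\theta=2(H'-H)/v$. The surprisal $\ell\ge0$ of the next step satisfies
$$\mathbb E_{\tilde\pi}[e^{-\theta\ell}\mid y]\le1-\theta H'+\theta^2v/2\le e^{-\theta H}.$$
For each $s$, the process $\big(\tilde\pi(x_t\mid x_s)e^{H(t-s)}\big)^\theta$ is therefore a supermartingale in $t$ under $\tilde\pi$. It exceeds $A^\theta$ with probability at most $A^{-\theta}=\delta_0/T$. Take a union bound over $s<T$. ∎

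We prove the main lemma in the setting of Proposition 6.3. When similarity is equality, (4) is the inequality in Assumption 3.2.

**Lemma C.1 (Lower tail of the reward model).** *Suppose the errors satisfy Assumption 3.4, with condition 3 required only for dissimilar prefixes, and suppose (4) holds for $x\in\mathcal G$. Let $|y|<T$, $\tilde\pi(\mathcal G\mid y)\ge1/2$ and $\eta\in(0,1)$. Put $\Gamma=\Gamma(\varepsilon,H)$ and $v=\log\big(80aAT^5/(p^2\eta)\big)$. With probability at least $1-\eta$,*
$$-\log h(y)\le\Gamma T+5(2+\lambda)\big(v+\sqrt{\Gamma Tv}\big).$$

*Proof.* Write $I=I(\varepsilon)=(1-2p)\lambda$. Replacing $H$ by $\min(H,I)$ preserves both (4) and $\Gamma$. We may therefore assume $H\le I\le\lambda\le v$. Choose $q\in[p,1-p]$ with $d(q\|p)=H$. By (7),
$$\Gamma=d(q\,\|\,1-p)=H+(1-2q)\lambda.$$

**Step 1 (Rounding).** Using independent extra randomness, replace each $\xi_z$ by a variable $\xi'_z\in\{a,1/a\}$ whose conditional mean is $\xi_z$. Enlarge $\mathcal F_t$ to include the extra randomness at depths at least $t$. Conditions 2 and 3 are preserved.

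Given all deeper errors, each $\xi'_z$ now equals $a$ with probability $p$. Two rounded errors at dissimilar prefixes of the same length are conditionally independent, because they are two-valued and uncorrelated.

Define $\Xi'$ and $h'$ from the rounded errors as in (2). Then $\mathbb E[h'(y)\mid\xi]=h(y)$. Markov's inequality, applied conditionally on $\xi$, gives
$$\mathbb P\big(h(y)<\theta/2\big)\le2\,\mathbb P\big(h'(y)<\theta\big)\qquad\text{for all }\theta>0. \tag{9}$$

**Step 2 (A truncated weight).** Let $n=T-|y|$. Along a trajectory $x$ through $y$, record the $n$ rounded errors in order of depth, writing $1$ for $a$ and $0$ for $1/a$. These bits are i.i.d. Bernoulli$(p)$.

Put $k=\min(n,\lceil v/H\rceil)$, with $k=n$ if $H=0$, and put $\ell=n-k$. Call the first $k$ bits the *head* and the last $\ell$ bits the *tail*. Define two events:

- $E_1$: the head has at least $pk-\sqrt{kv/2}$ ones.
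- $E_2$: the tail has exactly $\lfloor q\ell\rfloor$ ones, and for every $i\le\ell$ its first $i$ bits contain at most $qi$ ones.

Hoeffding's inequality gives $\mathbb P(E_1)\ge1-e^{-v}$.

Let $M_i$ be the likelihood ratio of Bernoulli$(q)$ to Bernoulli$(p)$ on the first $i$ tail bits. On $E_2$ we have $M_i\le e^{Hi}$ for all $i$. Let $w=\mathbb E[M_\ell\mathbf 1_{E_2}]$, which is the probability of $E_2$ for Bernoulli$(q)$ bits. We claim that
$$w\ge p/(2T^2). \tag{10}$$

This is clear for $\ell=0$. Otherwise put $j=\lfloor q\ell\rfloor$. The law $\mathrm{Bin}(\ell,q)$ has a mode at $j$ or $j+1$. The ratio of its masses at $j$ and $j+1$ is
$$\frac{(j+1)(1-q)}{(\ell-j)q}\ge1-q\ge p.$$
Its mass at $j$ is thus at least $p/(\ell+1)$. Every string with $j$ ones has a cyclic shift in $E_2$: subtract $j/\ell$ from each bit, and start just after a maximal partial sum. So at least a fraction $1/\ell$ of these strings lie in $E_2$, which proves (10).

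Let $\mu$ be the target conditioned on $y$ and $\mathcal G$, so that $\mu\le2\,\tilde\pi(\cdot\mid y)$. Define
$$F(x)=\mathbf 1_{E_1}\mathbf 1_{E_2}M_\ell/w,\qquad\bar F=\sum_x\mu(x)F(x).$$
Then $\mathbb E\bar F=\mathbb P(E_1)\ge1-e^{-v}$.

**Step 3 (Second moment).** For trajectories $x,x'$ through $y$, put $R=\min(n,\tau(x,x')-|y|+1)$. After the first $R$ positions, the bits of $x$ and $x'$ belong to dissimilar prefixes.

If $R\le k$, the two tails are independent, so $\mathbb E[F(x)F(x')]\le1$.

If $R>k$, use $E_2$ to bound the factor $M_{R-k}(x')$ by $e^{H(R-k)}$, and then drop all indicators. At each depth, the remaining likelihood factors have conditional mean one given the deeper errors. Hence $\mathbb E[F(x)F(x')]\le w^{-2}e^{H(R-k)}$.

By (4), independent draws $x,x'$ from $\mu$ have $R\ge j$ with probability at most $2Ae^{-H(j-1)}$. If $k<n$, then $Hk\ge v$. Using (10) and $e^H\le a$, we get
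$$\mathbb E\bar F^2\le1+w^{-2}\sum_{j=k+1}^n2Ae^{-H(j-1)}e^{H(j-k)}\le1+8aAT^5p^{-2}e^{-v}.$$
Therefore $\mathbb E(\bar F-1)^2\le10aAT^5p^{-2}e^{-v}=\eta/8$, and so $\mathbb P(\bar F<1/2)\le\eta/2$.

**Step 4 (Comparison with $h$).** On $E_1$, the head contributes at least $-Ik-\lambda\sqrt{2kv}$ to $\log\Xi'_y(x)$. On $E_2$, the tail contributes at least
$$(2q-1)\lambda\ell-2\lambda=(H-\Gamma)\ell-2\lambda\ge\log M_\ell-\Gamma\ell-2\lambda.$$
Put $\Delta=(I-\Gamma)k+\lambda\sqrt{2kv}$. We have shown that $\Xi'_y(x)\ge w\,F(x)\,e^{-\Gamma n-\Delta-2\lambda}$ for every $x$. Hence
$$h'(y)\ge\tfrac12\,w\,\bar F\,e^{-\Gamma n-\Delta-2\lambda}.$$
By Step 3, (9) and (10), with probability at least $1-\eta$,
$$-\log h(y)\le\Gamma T+\Delta+2\lambda+\log(8/w)\le\Gamma T+\Delta+v.$$

It remains to bound $\Delta$. Pinsker's inequality gives $q-p\le\sqrt{H/2}$ and $1-p-q\le\sqrt{\Gamma/2}$. Thus
$$I-\Gamma=2\lambda(q-p)-H\le\lambda\sqrt{2H}.$$
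Since $Hk\le2v$, this yields $\Delta\le4\lambda\sqrt{kv}$. Finally, $1-2p=\tanh(\lambda/2)\ge\lambda/(2+\lambda)$, so
$$\lambda\le(2+\lambda)\big(\sqrt{H/2}+\sqrt{\Gamma/2}\big).$$
Therefore $\Delta\le4(2+\lambda)(v+\sqrt{\Gamma Tv})$, which completes the proof. ∎

*Proof of Theorem 5.1 and Proposition 6.3.* Let $\mathcal D=\{y:|y|<T,\ \tilde\pi(\mathcal G\mid y)\ge1/2\}$. Under the target, $\tilde\pi(\mathcal G^c\mid x_t)$ is a martingale with mean at most $\delta_0$. So a target trajectory has a proper prefix outside $\mathcal D$ with probability at most $2\delta_0$.

Take $\eta=\delta/(4T)$, and let $\theta$ be the lower bound on $h$ from Lemma C.1. Lemma A.2 gives expected error at most $\delta+2\delta_0$ once $N\ge4LT/(\delta\eta^2\theta)$. Since $v=O(u)$, the stated condition on $N$ implies this.

If $H=0$, declare all prefixes of equal length similar. Then (4) holds trivially and condition 3 is vacuous. ∎

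*Proof of Theorem 5.2.* (a) By Lemma A.4 and Doob's $L^\kappa$ inequality, $\mathbb E\,m(y)^\kappa$ is uniformly bounded. Hölder's inequality and the negative moments in Lemma A.4 then give $\mathbb E[m(x_t)/h(x_{t-1})]\le C'$ for all $x$ and $t$.

By Markov's inequality and (5), with probability at least $1-\eta$,
$$m(\varnothing)\le\frac2\eta\qquad\text{and}\qquad\sum_x\tilde\pi(x)\sum_{t=1}^T\frac{m(x_t)}{h(x_{t-1})}\le\frac{2C'T}\eta.$$
Lemma A.1 gives the claim.

(b) We use a convexity argument from the theory of polymers on trees [5]. Fix $y$, and put $n=T-|y|$ and
$$f(\alpha)=\log\sum_x\tilde\pi(x\mid y)\,\Xi_y(x)^\alpha.$$
Take $0<\alpha'<\alpha<\alpha_*$, with $\alpha_*$ and $g$ as in Lemma A.5. The variables $\xi^\alpha e^{-\psi(\alpha)}$ satisfy Assumption 3.5, and their rate $I$ equals $g(\alpha)<H$. Lemma A.4 and Markov's inequality show that, with probability at least $1-\eta$,
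$$f(\alpha)\ge n\psi(\alpha)-\log(C'/\eta),\qquad f(\alpha')\le n\psi(\alpha')+\log(2/\eta).$$
Since $f$ is convex,
$$\log h(y)=f(1)\ge f(\alpha)+(1-\alpha)\frac{f(\alpha)-f(\alpha')}{\alpha-\alpha'}.$$
As $\alpha',\alpha\uparrow\alpha_*$, the coefficient of $n$ in the resulting lower bound tends to
$$\psi(\alpha_*)+(1-\alpha_*)\psi'(\alpha_*)=\psi'(\alpha_*)-H=-\Gamma_\nu.$$
Fixing $\alpha'$ and $\alpha$ close enough to $\alpha_*$ gives $\log h(y)\ge-(\Gamma_\nu+\beta)T-C''\log(2/\eta)$. Apply Lemma A.2 with $\eta=\delta/(4T)$. ∎

*Proof of Corollary 5.3.* SMC makes $2NT$ queries, so the upper bounds follow from Theorems 5.1 and 5.2. For (c), note that $\Gamma(\varepsilon,0)=I(\varepsilon)\le\varepsilon^2/2$.

For the lower bounds in (a) and (b), apply Theorem 4.1 with a fixed $\alpha$, let $T\to\infty$, and take the supremum over $\alpha$. In (a), use $\nu=\nu_\varepsilon$ and Lemma A.5. The prefactor in Theorem 4.1 is bounded away from zero, and it tends to one if $L\to\infty$.

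For (c), take $\nu=\nu_\varepsilon$ and $\alpha=1/2$. Then $\Gamma_{\nu,1/2}=2\log\cosh(\lambda/2)\ge c\,\varepsilon^2$, and all constants are uniform over $\varepsilon\le1$. Restricting to the tasks with ratio bound $4$ gives
$$\log(1+Q^*_{\nu_\varepsilon})\ge c'\varepsilon^2T-C' \tag{11}$$
with absolute constants. ∎

## Appendix D. Proofs in Section 6

*Proof of Theorem 6.1.* (a) Let $\psi$ be the function associated with $\nu_\varepsilon$. Since $H>I(\varepsilon)$, some $\kappa\in(1,2]$ satisfies $\psi(\kappa)<(\kappa-1)H$. By convexity, every error has conditional $\kappa$-th moment at most $e^{\psi(\kappa)}$. Lemma A.3 gives $\mathbb E\,h(z)^\kappa\le C_0e^{\rho T}$ for all $z$.

Fix $y$ and $\eta\in(0,1/2)$. Write $n=T-|y|$, $Z_j=Z_j(y)$ and
$$b_j=\max_{|z|=|y|+j}\tilde\pi(z\mid y)\,h(z).$$
Bounding the maximum by a sum gives $\mathbb E\,b_j^\kappa\le(Ae^{-Hj})^{\kappa-1}C_0e^{\rho T}$.

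Put $\theta=\eta\,e^{-a\rho T-1}$ and $k=\lceil C_1(\rho T+\log(T/\eta))\rceil$. For a large enough $C_1=C_1(\varepsilon,H,A)$, Markov's inequality and a union bound show that, with probability at least $1-\eta$,
$$b_j\le\theta/(a^3T)\qquad\text{for all }k\le j<n. \tag{12}$$

The ratio $R_j=Z_j/Z_{j+1}$ is a convex combination of the errors at depth $|y|+j$. Its coefficients $\tilde\pi(z\mid y)h(z)/(\xi_zZ_{j+1})$ are determined by the deeper errors. The largest of them, $w_j$, is at most $a\,b_j/Z_{j+1}$.

Given the deeper errors, $R_j$ has mean one and variance at most $\rho+a\,w_j$. Since $R_j\ge1/a$ and
$$\frac1{R_j}=1-(R_j-1)+\frac{(R_j-1)^2}{R_j},$$
the conditional mean of $1/R_j$ is at most $1+a\rho+a^2w_j$. Hence
$$Z_j^{-1}\prod_{i=j}^{n-1}(1+a\rho+a^2w_i)^{-1}$$
is a supermartingale as $j$ decreases, starting from one at $j=n$. With probability at least $1-\eta$, the maximal inequality gives
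$$Z_j\ge\eta\exp\Big(-a\rho T-a^2\sum_{i=j}^{n-1}w_i\Big)\qquad\text{for all }j. \tag{13}$$

Suppose (12) and (13) hold. We show by downward induction that $Z_j\ge\theta$ for $\min(k,n)\le j\le n$. This holds at $j=n$. If it holds above $j$, then (12) gives $a^2w_i\le1/T$ for all $i\ge j$, and (13) gives $Z_j\ge\theta$.

Each of the remaining ratios is at least $1/a$. Thus $h(y)\ge a^{-k}\theta$ with probability at least $1-2\eta$. Taking $\eta=\delta/(8T)$ and applying Lemma A.2 proves (a).

(b) Take the hard family behind (11), which has $H=0$ and i.i.d. errors of law $\nu_{\sqrt\rho}$. Append to every step a uniform symbol from $[\lceil e^H\rceil]$ on which neither the reward nor the errors depend.

The new tasks satisfy Assumption 3.2 uniformly with $A=1$. Two errors at the same depth are either independent or equal, and each has variance $\rho/(1+\sqrt\rho)\le\rho$. A sampler for the new tasks yields one for the old tasks with the same budget and no larger error. The bound follows from (11). ∎

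*Proof of Proposition 6.2.* Multiplying $\hat V(y)$ by $(1+\varepsilon_0)^{-(T-|y|)}$ changes neither $\phi$ nor the normalized weights of SMC. Let $h^\zeta$ be the ratio of this rescaled reward model to $V^*$, and let $h$ be the ratio produced by the noise alone. By (2),
$$(1+\varepsilon_0)^{-2T}h\le h^\zeta\le h.$$
In Lemma A.1, the quantities $m$ therefore do not increase, and $1/h$ increases by at most $(1+\varepsilon_0)^{2T}$. All three upper bounds were derived from that lemma, so multiplying $N$ by this factor preserves them. ∎
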